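\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Labels, Pairs, and a Mean:\\ A Short Proof That Sufficient Labels Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classification, a sufficient label records only whether two examples share a class.
Duan, Chang, and Pr\'{i}ncipe proved that these labels identify the optimal hidden layers of a
binary classifier with normalized features and a linear output layer.
We give a proof of their theorem in three short paragraphs.
Specifically, we minimize over the output layer exactly and find that what remains is an increasing
function of the pairwise risk used to train the hidden layers.
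This one identity replaces the three chains of inequalities and the geometric argument in the
original proof.
It also shows that one of the theorem's two assumptions can be deleted.
Their second theorem, on the number of full labels needed, follows from the same computation
with smaller constants.
\end{abstract}

\section{Introduction}

Consider a binary classifier made of a body, which maps inputs to a sphere, and a linear head.
The body can be trained together with the head on fully-labeled examples.
It can also be trained alone, on pairs marked only as ``same class'' or ``different classes''.
Why should the two approaches have the same optimal bodies?

The main theorem of \citet[Section 2.4]{duan2023labels} gives an answer.
Under two assumptions, the optimal bodies are exactly those that send the two classes to two
distinct points and maximize the expected squared distance between the classes.
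Its proof applies the Cauchy-Schwarz inequality to each pair of examples and then takes
expectations.
The resulting bound is not tight in general, and much of the proof is spent deciding when it is.

In this work, we take the expectation first.
Our inspiration is the mean classifier from kernel methods
\citep{sriperumbudur2009kernel,vanrooyen2015unhinged,vanrooyen2015mean}: under a linear loss,
the risk depends on the data through a single mean vector.
The Cauchy-Schwarz inequality, applied once to this vector, gives the exact optimal risk of every
body.
On a sphere, the squared length of this vector is an affine function of the pairwise risk, and the
theorem follows.

\medskip
\noindent\textbf{Contributions}\newline
We prove the following, without using any result from \citet{duan2023labels}.
\begin{enumerate}
  \item The best classification risk available to a body is an explicit, strictly increasing
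  function of its pairwise risk.
  \item The characterization of the optimal bodies holds for every class prior, every family of
  bodies, and every real inner product space, without the original assumption on the size of
  supports.
  \item The original guarantee for training the head also holds without that assumption, and with
  smaller constants.
\end{enumerate}

\noindent\textbf{Paper Structure}\newline
Section~\ref{theory} sets up the problem and states the results.
Section~\ref{related} compares our proof with the original and credits the ideas we borrow.
Section~\ref{conclusion} concludes.
The complete proofs are in Appendices A and B.

\section{A Direct Analysis of Learning From Sufficient Labels}
\label{theory}

We recall the setting of \citet{duan2023labels} in Section~\ref{settings} and their learning method
in Section~\ref{method}.
The two theorems follow in Sections~\ref{main} and~\ref{head}.

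\subsection{Notations and Settings}
\label{settings}

\subsubsection{Data}
Let \(X\) be an input and \(Y\in\{+1,-1\}\) its label, with \(\alpha=\Pr(Y=+1)\in(0,1)\).
Let \((X',Y')\) be an independent copy of \((X,Y)\).
The sufficient label of the pair is the indicator \(T=\mathbf{1}(Y=Y')\), so that \(YY'=2T-1\).
We write ``w.p.'' for ``with probability''.

\subsubsection{Model and Risk}
A model is a composition \(f_2\circ F_1\).
The body \(F_1\) belongs to an arbitrary family \(\mathbb{F}_1\).
A fixed feature map \(\phi\) sends the outputs of the bodies to the sphere of radius \(r>0\) about
the origin in a real inner product space \(\mathbb{V}\), typically \(\mathbb{R}^p\).
The head \(f_2\) belongs to \(\mathbb{F}_2=\mathbb{F}_{2,1/r}\), where
\begin{equation}
  \mathbb{F}_{2,A}=\left\{\langle w,\phi(\cdot)\rangle \;\middle|\; w\in\mathbb{V},\ \|w\|\leq A\right\}.
\end{equation}
For the body under discussion, we abbreviate
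\begin{equation}
  Z=\phi\circ F_1(X),\qquad Z'=\phi\circ F_1(X').
\end{equation}
The scalars \(\langle w,Z\rangle\) and \(\|Z-Z'\|\) are assumed measurable, so that the risks below
are defined.

Every model takes values in \([-1,1]\), so its hinge loss equals \(1-Y\langle w,Z\rangle\).
Dropping the constant gives the risk
\begin{equation}
  R(f_2\circ F_1)=-E\left[Y\langle w,Z\rangle\right].
\end{equation}

\subsection{How Sufficient Labels Are Used}
\label{method}

The method of \citet{duan2023labels} has two steps.
Step 1 chooses the body by minimizing a sample version of the pairwise risk
\begin{equation}
  R_1(F_1)=E\left[YY'\,\|Z-Z'\|^2\right],
\end{equation}
which involves the labels only through \(T\).
Step 2 freezes the body and chooses the head by minimizing a sample version of \(R\) on \(n_2\)
fully-labeled examples.

\subsection{Finding the Risk Minimizer With One Identity}
\label{main}

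To justify Step 1, we need to know which bodies can be completed to a minimizer of \(R\).
The following theorem tells us.

\begin{theorem}
\label{th1}
Define
\begin{align}
  \mathbb{D}&=\argmax_{F_1\in\mathbb{F}_1}E\left[\|Z-Z'\|^2\;\middle|\;Y\neq Y'\right],\\
  \mathbb{S}&=\left\{F_1\in\mathbb{F}_1\;\middle|\;
     \Pr(Z=Z'\mid Y=Y')=\Pr(Z\neq Z'\mid Y\neq Y')=1\right\},\\
  \mathbb{F}_1^\star&=\left\{F_1\in\mathbb{F}_1\;\middle|\;
     f_2\circ F_1\text{ minimizes }R\text{ over all models for some }f_2\in\mathbb{F}_2\right\}.
\end{align}
For every \(F_1\in\mathbb{F}_1\),
\begin{equation}
  \label{identity}
  \inf_{f_2\in\mathbb{F}_2}R(f_2\circ F_1)=-\sqrt{(2\alpha-1)^2-\frac{R_1(F_1)}{2r^2}}.
\end{equation}
Moreover, if \(\mathbb{D}\cap\mathbb{S}\neq\emptyset\), then
\begin{equation}
  \label{characterization}
  \mathbb{F}_1^\star=\mathbb{D}\cap\mathbb{S}.
\end{equation}
\end{theorem}

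The main theorem of \citet{duan2023labels} is Eq.~\ref{characterization} under a second assumption:
for every \(F_1\notin\mathbb{S}\), the support of \(Z\) has more than four points.
Theorem~\ref{th1} therefore contains it.

Eq.~\ref{identity} comes from computing the length of the mean vector \(m=E[YZ]\) in two ways.
Eq.~\ref{characterization} then holds because \(R_1\) is a within-class term minus a between-class
term.
A member of \(\mathbb{D}\cap\mathbb{S}\) optimizes both terms at once, so every minimizer of \(R_1\)
must do the same.

\subsubsection{Interpretations: What the Two Assumptions Were For}

The support assumption is restrictive.
A constant body is not in \(\mathbb{S}\), and its features are supported on one point.
The assumption thus fails whenever \(\mathbb{F}_1\) contains a constant map, as happens for a
feedforward network whose weights may all be zero.
Theorem~\ref{th1} allows such families.

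The assumption \(\mathbb{D}\cap\mathbb{S}\neq\emptyset\) serves to describe the shape of the optimal
bodies.
When \(\mathbb{V}=\mathbb{R}^p\), it is not needed for sufficiency itself: the first paragraph of
the proof shows that \(\mathbb{F}_1^\star=\argmin R_1\) in all cases.
The population objective of Step 1 is therefore the right one even when the classes overlap.

\subsection{A Smaller Pairwise Risk Means a Better Guarantee for the Head}
\label{head}

The second theorem of \citet[Section 2.5]{duan2023labels} bounds the excess risk of Step 2 in terms
of the norm that the head needs in order to reach a target risk.
The mean vector gives this norm in closed form.

\begin{theorem}
\label{th2}
Fix \(\gamma<0\).
Call \(F_1\in\mathbb{F}_1\) eligible if \(R(f_2\circ F_1)=\gamma\) for some \(f_2\in\mathbb{F}_2\),
and suppose that an eligible body exists.
For eligible \(F_1\), let \(t(F_1)\) be the smallest \(A\) with
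\(\inf_{f_2\in\mathbb{F}_{2,A}}R(f_2\circ F_1)=\gamma\).
Then
\begin{equation}
  \label{capacity}
  t(F_1)=\frac{|\gamma|}{\sqrt{r^2(2\alpha-1)^2-R_1(F_1)/2}}.
\end{equation}
If \(\mathbb{D}\cap\mathbb{S}\neq\emptyset\), the set of minimizers of \(t\) is
\(\mathbb{D}\cap\mathbb{S}\).

Furthermore, fix an eligible \(F_1\) and \(\delta\in(0,1)\).
With probability at least \(1-\delta\) over \(n_2\) independent copies of \((X,Y)\), every empirical
risk minimizer \(\hat{f}_2\) in \(\mathbb{F}_{2,t(F_1)}\) satisfies
\begin{equation}
  \label{bound}
  R(\hat{f}_2\circ F_1)-\gamma\leq
  2\frac{t(F_1)r}{\sqrt{n_2}}+2t(F_1)r\sqrt{\frac{2\ln(1/\delta)}{n_2}}.
\end{equation}
\end{theorem}

In the original bound, the last term is \(5t(F_1)r\sqrt{2\ln(8/\delta)/n_2}\), which is larger.
Eq.~\ref{capacity} also shows that among eligible bodies, every decrease in the pairwise risk
improves the guarantee, whether or not Step 1 reaches a minimizer.

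\section{Related Work}
\label{related}

\subsection{Proving the Sufficiency of Pairwise Labels}

\noindent\textbf{The original proof.}
The only earlier proof of Eq.~\ref{characterization} that we know of is that of
\citet[Appendix A]{duan2023labels}.
It writes the risk as an expectation over one example from each class, in terms of the random angle
between \(w\) and \(\alpha Z-(1-\alpha)Z'\).
A body is compared with a member of \(\mathbb{D}\cap\mathbb{S}\) by bounding the cosine of this
angle, applying Jensen's inequality, and constructing a competing head.
This comparison is carried out three times: for the inclusion
\(\mathbb{D}\cap\mathbb{S}\subseteq\mathbb{F}_1^\star\), for bodies outside \(\mathbb{D}\), and for
bodies in \(\mathbb{D}\setminus\mathbb{S}\).
To get a strict inequality in the last case, the authors count the intersections of a line with a
sphere and appeal to the support assumption.

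In contrast, we compute the optimal risk of each body exactly.
No random angle, Jensen step, or intersection count is needed, and strictness comes from the strict
monotonicity in Eq.~\ref{identity}.
We share with the original the elementary observation that two independent variables which agree
w.p.\ \(1\) are constant.

\medskip
\noindent\textbf{Other pairwise characterizations.}
For finite samples and a class of monotone losses, \citet{duan2020modularizing} showed that a body
is optimal if it places every pair from different classes at the largest distance that \(\phi\)
permits.
That result gives a sufficient condition only.
\citet{bao2022pairwise} expressed the error of a \(\pm1\)-valued classifier, up to a label flip, as
a square-root function of its pairwise error.
Their formula is equivalent to the case \(\mathbb{V}=\mathbb{R}\), \(r=1\) of Eq.~\ref{identity}.

\subsection{Learning With the Linear Loss}

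\noindent\textbf{The mean classifier.}
The two facts about \(m\) with which our proof starts are known, and we claim neither.
The first is that the optimal risk under the linear loss is given by the length of a mean vector
\citep{sriperumbudur2009kernel,vanrooyen2015unhinged}.
The second is that the squared length is a label-weighted average of inner products, the quantity
behind kernel-target alignment \citep{cristianini2001kernel}.
Closest to our work, \citet{vanrooyen2015mean} combined the two facts to choose among finitely many
feature maps.
\citet[Appendix C]{paquin2026symmetrization} used a multi-class analog to interpret network training
as kernel learning.
\citet{patrini2014almost} studied the sample version of \(m\), which they called the mean operator,
as a sufficient statistic for the labels.

What we add is that, on a sphere, these facts reduce the classification problem to the pairwise
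risk \(R_1\), from which Eq.~\ref{characterization} can be read off.
Each fact takes one line, and we prove both in Appendix A.

\medskip
\noindent\textbf{Neural collapse.}
\citet[Lemma 1]{zhou2023dynamics} showed that minimizers of a multi-class linear loss collapse each
class to a point.
They take the classes to be balanced and the features to be free variables in a ball.
In Theorem~\ref{th1}, the prior is arbitrary and the features are limited by \(\phi\) and
\(\mathbb{F}_1\), so the two optimal points need not be antipodal.

\section{Conclusion}
\label{conclusion}

We gave a short proof that sufficient labels determine the optimal hidden representations.
Once the head is optimized, the classification risk and the pairwise risk rank all bodies in the same
order.
This yields both theorems of \citet{duan2023labels} without their support assumption.
Like the original results, ours concern two classes and a head constrained so that the hinge loss is
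linear.

\appendix

\section*{Appendix A. Proof of Theorem~\ref{th1}}

We write the proof for \(\mathbb{V}=\mathbb{R}^p\) and then check that it applies to any
\(\mathbb{V}\).

\begin{proof}
Let \(m=E[YZ]\).
Since \(R(f_2\circ F_1)=-\langle w,m\rangle\), the Cauchy-Schwarz inequality gives
\begin{equation}
  \label{best}
  \inf_{f_2\in\mathbb{F}_2}R(f_2\circ F_1)=-\|m\|/r,
\end{equation}
attained at \(w=m/(r\|m\|)\), or at \(w=0\) if \(m=0\).
By independence and \(\|Z\|=\|Z'\|=r\),
\begin{equation}
  \label{length}
  \|m\|^2=E\left[YY'\langle Z,Z'\rangle\right]
  =E\left[YY'\left(r^2-\tfrac12\|Z-Z'\|^2\right)\right]
  =r^2(2\alpha-1)^2-\tfrac12R_1(F_1).
\end{equation}
This proves Eq.~\ref{identity} and shows that \(\mathbb{F}_1^\star=\argmin R_1\).

Now suppose \(\mathbb{D}\cap\mathbb{S}\neq\emptyset\).
Write \(R_1=a-b\), where
\begin{equation}
  a(F_1)=E\left[T\|Z-Z'\|^2\right]\geq0,\qquad b(F_1)=E\left[(1-T)\|Z-Z'\|^2\right].
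\end{equation}
Since \(\Pr(Y\neq Y')\) is a positive constant, \(\mathbb{D}=\argmax b\), and every member of
\(\mathbb{S}\) has \(a=0\) and \(b>0\).
A member of \(\mathbb{D}\cap\mathbb{S}\) thus minimizes \(a\) and maximizes \(b\) simultaneously.
Hence \(\max b>0\) and
\begin{equation}
  \argmin R_1=\left\{F_1\in\mathbb{D}\mid a(F_1)=0\right\}\supseteq\mathbb{D}\cap\mathbb{S}.
\end{equation}

Conversely, let \(F_1\in\mathbb{D}\) have \(a(F_1)=0\).
Given \(Y=Y'=y\), the features \(Z\) and \(Z'\) are independent and equal w.p.\ \(1\).
By Fubini's theorem, \(Z'\) has a value \(u_y\) with \(\Pr(Z=u_y\mid Y=y)=1\).
Since \(b(F_1)=\max b>0\), we have \(u_{+1}\neq u_{-1}\), and so \(F_1\in\mathbb{S}\).
\end{proof}

\noindent\textbf{Arbitrary inner product spaces.}
The last two paragraphs hold as written, so only the first needs attention.
By the Riesz representation theorem, the completion \(\overline{\mathbb{V}}\) contains a unique
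\(m\) with \(\langle v,m\rangle=E[Y\langle v,Z\rangle]\) for all \(v\in\overline{\mathbb{V}}\).
We take this as the meaning of \(E[YZ]\).
Eq.~\ref{best} holds because \(\mathbb{V}\) is dense in \(\overline{\mathbb{V}}\).
Eq.~\ref{length} holds because integrating over one example at a time gives
\(E[YY'\langle Z,Z'\rangle]=E[Y'\langle m,Z'\rangle]=\|m\|^2\).
Thus Eq.~\ref{identity} holds, and \(\mathbb{F}_1^\star\) consists of the minimizers of \(R_1\) for
which the infimum in Eq.~\ref{best} is attained.
If \(\mathbb{D}\cap\mathbb{S}\neq\emptyset\), it is attained for all of them, since each has
\(m=\alpha u_{+1}-(1-\alpha)u_{-1}\in\mathbb{V}\).

\section*{Appendix B. Proof of Theorem~\ref{th2}}

We use the inequality of \citet{mcdiarmid1989method}: if a function \(g\) of \(n\) independent
variables changes by at most \(c\) when any one variable is changed, then
\(g\leq Eg+c\sqrt{n\ln(1/\delta)/2}\) w.p.\ at least \(1-\delta\).
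Applying it to a mean vector is standard; see, for example, \citet{vanrooyen2015mean}.

\begin{proof}
By Eq.~\ref{best}, an eligible body has \(\|m\|\geq r|\gamma|>0\).
The infimum of its risk over \(\mathbb{F}_{2,A}\) is \(-A\|m\|\), so \(t(F_1)=|\gamma|/\|m\|\).
Together with Eq.~\ref{length}, this gives Eq.~\ref{capacity}.

If \(\mathbb{D}\cap\mathbb{S}\neq\emptyset\), Appendix A shows that its members are exactly the
maximizers of \(\|m\|\) over \(\mathbb{F}_1\), and that they have \(m\in\mathbb{V}\).
As some body is eligible, they satisfy \(\|m\|\geq r|\gamma|\).
They are therefore eligible themselves, with \(w=|\gamma|m/\|m\|^2\), and they are exactly the
minimizers of \(t\).

Finally, fix an eligible body and write \(t=t(F_1)\).
Let \(\hat{m}=\frac{1}{n_2}\sum_{i=1}^{n_2}Y_i\,\phi\circ F_1(X_i)\).
The empirical risk is \(-\langle w,\hat{m}\rangle\), so any minimizer \(\hat{w}\) subject to
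\(\|w\|\leq t\) has \(\langle\hat{w},\hat{m}\rangle=t\|\hat{m}\|\).
Using \(\gamma=-t\|m\|\),
\begin{equation}
  \label{excess}
  R(\hat{f}_2\circ F_1)-\gamma
  =\langle\hat{w},\hat{m}-m\rangle+t\left(\|m\|-\|\hat{m}\|\right)
  \leq2t\|\hat{m}-m\|.
\end{equation}
By independence, \(E\|\hat{m}-m\|^2=(r^2-\|m\|^2)/n_2\), so \(E\|\hat{m}-m\|\leq r/\sqrt{n_2}\).
Changing one example changes \(\|\hat{m}-m\|\) by at most \(2r/n_2\).
Hence, w.p.\ at least \(1-\delta\),
\begin{equation}
  \|\hat{m}-m\|\leq\frac{r}{\sqrt{n_2}}+r\sqrt{\frac{2\ln(1/\delta)}{n_2}}.
\end{equation}
Substituting into Eq.~\ref{excess} proves Eq.~\ref{bound}.
\end{proof}

\end{document}
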